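# Beyond the Leading Term: Minimax Risk for Discrete Latent Variables Seen Through Known Channels

Claude

*Autonomous unpublished manuscript*

## Abstract

A discrete hidden variable is observed through a known channel, and we want one of its averages. When the hidden distribution stays away from the boundary of the simplex, the minimax mean squared error is known to be $V_*/n+o(1/n)$. We determine the second term. For every channel, every nonconstant recoverable target and every interior slab, it is asymptotic to $-\Lambda n^{-4/3}$ or to $-\Lambda n^{-3/2}$. A linear feasibility test decides which, and we identify $\Lambda>0$ in both cases. In the two basic configurations, $\Lambda$ is an explicit function of the third or the fourth moment of the efficient influence function. We also remove the slab. On any polytope of hidden distributions, including the whole simplex, we give explicit bounds at every sample size and find the exact order of the second term. Its exponent is always a rational number between $4/3$ and $3/2$, and infinitely many values occur.

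## 1 Introduction

A hidden variable has distribution $p$ on $d$ values. A known channel $A$ turns it into an observation with law $q=Ap$. From $n$ independent observations we estimate an average $\theta=\langle v,p\rangle$, and we write $R_n$ for the minimax mean squared error.

The main theorem of Anonymous (2026, Theorem 2) treats this problem on the slab $\min_jp_j\ge\varepsilon>0$. It shows that a plug-in estimator has risk $V(q)/n+O(n^{-2})$ uniformly, where $V$ is the efficiency bound, and that $nR_n\to V_*:=\max V$. The lower bound there has no rate. Three questions are left about the gap

$$G_n:=V_*/n-R_n .$$

1. **How large is it?** Is it $O(n^{-2})$, like the remainder of the plug-in?
2. **What is its constant?** Which features of the channel and the target determine it?
3. **What happens without the slab?** On the whole simplex, observable cells can have probability zero.

**Contributions.**

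1. *The exact second term* (Theorem 2(c,d)). In the setting of the earlier theorem, $G_n\sim\Lambda n^{-4/3}$ or $G_n\sim\Lambda n^{-3/2}$ with $\Lambda>0$. The plug-in is therefore never minimax to second order. The channel may be rank deficient, and the worst case may be nonunique or lie in a corner.
2. *The whole simplex* (Theorem 2(a,b) and Proposition 4). With no positivity assumption, we bound $R_n$ at every $n$ and determine the order of $G_n$. Empty cells produce an infinite family of further exponents.
3. *Which estimators gain* (Proposition 5). Affine estimators gain at most $O(n^{-3/2})$. A single estimator can be both second-order minimax and first-order efficient everywhere.

The closest earlier result is due to Sudijono et al. (2026), who found an $n^{-4/3}$ term with an Airy constant in one finite-population model. Section 5 compares the two.

## 2 The model: a polytope of observed laws

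**Objects.** Let $p$ range over a polytope $\mathcal P$ of distributions, such as a slab or the whole simplex. The observations $Y^n=(Y_1,\dots,Y_n)$ are drawn from $q\in\mathcal Q:=A\mathcal P$ on a finite alphabet $\mathcal Y$, and $\hat q$ is their empirical law. Cells that are null under every $q\in\mathcal Q$ are discarded. We take $v\in\mathrm{col}(A^\top)$, so that the target is a linear function $\theta(q)$, and we assume that it is not constant on $\mathcal Q$. Then

$$R_n:=\inf_{\hat\theta}\sup_{q\in\mathcal Q}\mathbb E_q(\hat\theta-\theta(q))^2 .$$

Vectors in $\mathbb R^{\mathcal Y}$ are multiplied cell by cell. Put $L_{\mathcal Q}:=\mathrm{span}(\mathcal Q-\mathcal Q)$. Fix $q^\circ$ and $r>0$ such that $q^\circ+x\in\mathcal Q$ whenever $x\in L_{\mathcal Q}$ and $\|x\|_1\le r$.

**Efficient weights.** A weight vector $a$ is *feasible* if $\langle a,q\rangle=\theta(q)$ on $\mathcal Q$. On a slab this means $A^\top a=v$. Define

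$$V(q):=\min_{a\text{ feasible}}\mathrm{Var}_q(a),\qquad V_*:=\max_{\mathcal Q}V>0 .$$

The maximum exists because $V$ is concave and upper semicontinuous. If $a_q$ is a minimizer, then $\phi_q:=a_q-\theta(q)$ is the efficient influence function. It is unique on the support of $q$, and $e_q:=q\phi_q$ is the *least favorable direction*. The normal equations give, for every feasible $a$,

$$e_q\in L_{\mathcal Q},\qquad \langle a,e_q\rangle=V(q),\qquad \mathrm{Var}_q(a)-V(q)=\langle(a-a_q)^2,q\rangle. \tag{1}$$

The first condition characterizes the minimizers. By Cauchy–Schwarz, $\|e_q\|_1\le\sqrt{V(q)}$.

**Running example.** Randomized response reports the true category with probability $\gamma\in(1/d,1)$, and each other category with probability $\gamma'=(1-\gamma)/(d-1)$. Take the whole simplex and $\theta=p_1$. With $c=1/(\gamma-\gamma')$, we have $V(q)=c^2q_1(1-q_1)$ for $q_1\in[\gamma',\gamma]$. The variance is maximized at interior points if $\gamma>1/2$, and only at a vertex otherwise.

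## 3 Where the worst case sits

Let $F:=\{q\in\mathcal Q:V(q)=V_*\}$ be the set of *least favorable laws*.

**Proposition 1 (Saddle point).** *There are $\theta_*\in\mathbb R$ and $\phi\in\mathbb R^{\mathcal Y}$, with $\theta_*+\phi$ feasible, such that the linear forms $t(q):=\langle\phi,q\rangle$ and $\ell(q):=\langle V_*-\phi^2,q\rangle$ satisfy*

$$\ell(q)\ge0,\qquad \mathrm{Var}_q(\phi)=V_*-\ell(q)-t(q)^2\qquad(q\in\mathcal Q). \tag{2}$$

*Moreover $F=\{q\in\mathcal Q:\ell(q)=t(q)=0,\ q\phi\in L_{\mathcal Q}\}$, and $e_q=q\phi$ on $F$.*

So all least favorable laws share one influence function $\phi$, and they lie in the face $H:=\{q\in\mathcal Q:\ell(q)=0\}$.

**Coordinates across the face.** Let $\psi=(\psi_1,\dots,\psi_k)$ be a basis of the functions with mean zero under every $q\in H$. We allow $k=0$. Write $V_*-\phi^2=\mu^\top\psi$ and set

$$u(x):=\langle\psi,x\rangle,\qquad b(x):=\langle\phi\psi,x\rangle,\qquad U:=\mathrm{cone}\,u(\mathcal Q),\qquad L:=\mathrm{span}(H-H).$$

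Then $\ell=\mu^\top u$, and $L$ consists of the zero-sum vectors with $u=0$. The cone $U$ is generated by the images of the vertices outside $H$. Hence, for some $c_0>0$,

$$\mu^\top w\ge c_0|w|\qquad(w\in U). \tag{3}$$

Since $u(q\phi)=b(q)$, we have $F=\{q\in H:t(q)=0,\ b(q)\in U-U\}$.

**The test.** The least favorable direction is parallel to $H$ exactly on the subset

$$F_0:=\{q\in H:\ t(q)=0,\ b(q)=0\}\subseteq F .$$

Given $\phi$, deciding whether $F_0$ is empty is a linear feasibility problem.

## 4 How much lies below the leading term

### 4.1 Three quantities

**A modulus.** The first quantity trades a loss of variance against the room to move in the least favorable direction:

$$\Gamma_n:=\inf\Big\{V_*-V(q)+\frac1{nh^2}:\ q\in\mathcal Q,\ h>0,\ q\pm he_q\in\mathcal Q\Big\}.$$

**The Airy constant.** For $q\in F$ put

$$\beta(q):=|\mu^\top b(q)|=|\mathbb E_q\phi^3|,\qquad m(q):=\min\{\mu^\top w:\ w\in U,\ w+\sigma b(q)\in U,\ \sigma=\pm1\}.$$

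Define

$$\mathcal A(m,\beta):=\inf\Big\{\int_0^\tau\big[(m\tau+\beta s)f^2+4f'^2\big]ds:\ \tau>0,\ f\in C_c^\infty(0,\tau),\ \int f^2=1\Big\}.$$

The ground states of the Airy operator and of the Dirichlet Laplacian give

$$\mathcal A(0,\beta)=c_{\rm Ai}(2\beta)^{2/3},\qquad \mathcal A(m,0)=3(\pi m)^{2/3}, \tag{4}$$

where $-c_{\rm Ai}=-2.3381\ldots$ is the largest zero of the Airy function.

**The oscillator constant.** For a random vector $\omega$ and a smooth vector field $D$, acting as a derivative, the Fisher information along $D$ is

$$I_D(\omega):=\sup_{g\in C_c^\infty}\mathbb E\big[2Dg(\omega)-g(\omega)^2\big].$$

For $q_0\in H$, let $\mathcal C(q_0)\subseteq L$ be the cone generated by $H-q_0$. For $q_0\in F_0$, put $\delta:=q_0\phi\in L$ and $\Sigma:=\mathbb E_{q_0}\psi\psi^\top$. On functions of $(x,W)\in L\times\mathbb R^k$, let $D:=\delta\cdot\nabla_x+b(x)\cdot\nabla_W$. Define

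$$\mathcal H(q_0):=\inf\Big\{\mathbb E\big[t(x)^2+\mu^\top w\big]+I_D(x,w+N)\Big\}. \tag{5}$$

The infimum is over laws of $(x,w)\in\mathcal C(q_0)\times U$ with $x$ bounded, and $N\sim\mathcal N(0,\Sigma)$ is independent of $(x,w)$.

### 4.2 The second-order theorem

**Theorem 2 (Finite-sample bounds, order, exact constants).** *For every model of Section 2:*

*(a) **Every sample size.***
$$\frac{V_*}{n}\Big(1-\frac{4.1}{(nr^2)^{1/3}}\Big)\le R_n\le\frac{V_*}{(1+\sqrt n)^2}.$$

*(b) **Order.** As $n\to\infty$, $G_n\asymp n^{-3/2}+\Gamma_n/n$. Consequently $G_n\asymp n^{-\alpha}$ for a rational $\alpha\in[4/3,3/2]$.*

*Suppose in addition that every law in $F$ has full support. This is automatic on every slab with $\varepsilon>0$, and on the whole simplex when $A$ has positive entries. Then:*

*(c) **Transversal case.** If $F_0=\emptyset$,*
$$R_n=\frac{V_*}n-\frac{\Lambda+o(1)}{n^{4/3}},\qquad \Lambda=\inf_{q\in F}\mathcal A\big(m(q),\beta(q)\big)\in(0,\infty).$$

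*(d) **Tangent case.** If $F_0\ne\emptyset$,*
$$R_n=\frac{V_*}n-\frac{\Lambda+o(1)}{n^{3/2}},\qquad \Lambda=\inf_{q\in F_0}\mathcal H(q)\in[2V_*,\infty).$$

In words: a hard prior must spread along the least favorable direction, and spreading over a length $h$ has an information cost of order $1/(nh^2)$. If that direction leaves $H$, the variance falls linearly in $h$ and the best length is $n^{-1/3}$. If it is parallel to $H$, the variance falls quadratically and the best length is $n^{-1/4}$. In the second case the prior stays within $n^{-1/2}$ of $H$. This is the scale of the sampling noise, which explains the Gaussian vector in (5).

The proof (Appendices A to E) writes $G_n$ exactly as a minimum over priors. Test functions bound that minimum from below, and explicit priors bound it from above.

Table 1: Earlier results and their counterparts here.

| Earlier work | This paper |
|---|---|
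| $nR_n\to V_*$ on a slab (Anonymous, 2026) | The exact second term on a slab, and its order on any polytope |
| $R_n$ within a universal factor (Polyanskiy & Wu, 2019) | The gap $G_n$ within a model-dependent factor |
| Binomial shrinkage (Hodges & Lehmann, 1950) | Used, with Proposition 1, for the upper bound in (a) |
| An Airy term in one model (Sudijono et al., 2026) | A test for when such a term occurs, and its constant |

### 4.3 Closed forms and consequences

**Corollary 3 (Fourth and third moments).** *Assume that every law in $F$ has full support.*

*(i) If $F$ meets the relative interior of $\mathcal Q$, then*
$$G_n\sim2\min_{q\in F}\big(\mathbb E_q\phi^4\big)^{1/2}\,n^{-3/2}.$$

*(ii) If every $q\in F$ has $\mathbb E_q\phi^3\ne0$ and $q+se_q\in\mathcal Q$ for some $s\neq0$, then*
$$G_n\sim c_{\rm Ai}\min_{q\in F}\big|2\,\mathbb E_q\phi^3\big|^{2/3}\,n^{-4/3}.$$

In the running example there is a phase transition (Appendix F):

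$$G_n\sim c^2\times\begin{cases}\frac12\,n^{-3/2},&\gamma>1/2,\\[2pt] \frac32\,n^{-3/2},&\gamma=1/2,\\[2pt] c_{\rm Ai}\big(2\gamma(1-\gamma)(1-2\gamma)\big)^{2/3}n^{-4/3},&\gamma<1/2.\end{cases} \tag{6}$$

With seven categories, as in the census study of Anonymous (2026), the transition is at privacy level $\log(\gamma/\gamma')=\log6$. That study's levels $0.5$ and $1$ lie on one side, and its level $2$ lies on the other.

The support condition in (c) and (d) cannot be dropped.

**Proposition 4 (Infinitely many exponents).** *For each integer $j\ge1$ there are a channel and a recoverable target for which, on the whole simplex, $G_n\asymp n^{-1-1/(3-2^{-j})}$.*

These exponents are $7/5,\ 15/11,\ 31/23,\dots$, and they decrease to $4/3$.

**Proposition 5 (Which estimators gain).**

*(i) Every estimator affine in $\hat q$ has maximum risk at least $\frac{V_*}n\big(1-\frac2{r\sqrt n}\big)$.*

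*(ii) Let $\hat T_n$ have risk at most $V(q)/n+O(n^{-3/2})$ uniformly on $\mathcal Q$. Then there is an estimator $\tilde T_n$ with maximum risk $R_n+O(n^{-2}\log^4n)$ and with risk at most $(V(q)+o(1))/n$ uniformly on $\mathcal Q$. Moreover $P_q(\tilde T_n\ne\hat T_n)\to0$ for each $q\notin F$.*

An estimator $\hat T_n$ as in (ii) always exists (Lemma 10). On a slab one may use the plug-in of Anonymous (2026). Then $\tilde T_n$ attains the second term and keeps the plug-in's normal limit outside $F$.

## 5 Related Work

The link between second-order minimax risk and ground states of differential operators is due to Levit (1980) and Bickel (1981). Johnstone & MacGibbon (1992) developed it for Poisson means. We follow that approach, and Lemma 6 plays the role that the identity of Brown (1971) has in the Gaussian case. Brown & Low (1991) and Gill & Levit (1995) give information inequalities for the minimax risk, and Tsang (2020) gives a Schrödinger form of them. Braess & Dette (2004) study the leading term for constrained binomial and multinomial probabilities.

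Sudijono et al. (2026) prove that the minimax risk for a binary sample average treatment effect is $n^{-1}-(K_A+o(1))n^{-4/3}$ with $K_A\approx1.617$. They trace the exponent to a linearly decaying variance and note that affine estimators gain only order $n^{-3/2}$. The same mechanism drives Theorem 2(c) and Proposition 5(i). Their constant involves a zero of $\mathrm{Ai}'$, and their finite-population model is not a special case of ours. What we add is a classification over all polytope models, including nuisance directions, corners, tangency and empty cells.

For linear functionals on convex models, Donoho & Liu (1991), Juditsky & Nemirovski (2009) and Polyanskiy & Wu (2019) determine minimax risks up to constant factors through a modulus of continuity. Their settings are more general, but such bounds do not resolve $G_n$. The nested square roots behind Proposition 4 are modeled on examples for conic error bounds (Sturm, 2000).

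## 6 Limitations and Conclusion

The model is held fixed as $n$ grows, except in Theorem 2(a) and Proposition 5(i). When a least favorable law has empty cells, we obtain the order of $G_n$ but not its constant. The constants in (c) and (d) are variational in general. The estimator of Proposition 5(ii) uses an exact minimax rule, and we make no claim about computing it quickly.

Within these limits, the three questions are answered. The gap is always of order at least $n^{-3/2}$. On a slab, its exponent is decided by whether a least favorable direction is parallel to one face of the model. On the whole simplex, it is decided by the modulus $\Gamma_n$.

## A Proofs of Proposition 1 and Theorem 2(a)

*Proof of Proposition 1.* The function $\mathrm{Var}_q(a)$ is convex in $a$ and concave in $q$, and $\mathcal Q$ is compact. The minimax theorem (Sion, 1958) gives $\inf_a\max_q\mathrm{Var}_q(a)=V_*$, where $a$ ranges over feasible weights. The infimum is attained at some $a_*$, because $q^\circ$ has full support and so $\mathrm{Var}_{q^\circ}$ is coercive on feasible weights.

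Take $q_*\in F$, and set $\theta_*=\theta(q_*)$ and $\phi=a_*-\theta_*$. The identity in (2) holds by definition, so $\ell+t^2\ge0$ on $\mathcal Q$. Also $t(q_*)=0$ and $\mathrm{Var}_{q_*}(\phi)=V_*$, so $\ell(q_*)=0$. At $q_*+s(q-q_*)$ we get $s\ell(q)+s^2t(q)^2\ge0$. Letting $s\downarrow0$ gives $\ell(q)\ge0$.

Finally, $V(q)=V_*$ holds exactly when $\ell(q)=t(q)=0$ and $a_*$ is optimal at $q$. By (1), this is the stated description of $F$. □

We use the van Trees inequality (Gill & Levit, 1995) in the following form. Suppose that $q_s=q+se\in\mathcal Q$ for $|s|\le h$, and give $s$ the density $h^{-1}\cos^2(\pi s/2h)$. Then, with $0/0=0$,

$$R_n\ge\frac{t(e)^2}{n\,\mathbb E\sum_ye_y^2/q_{s,y}+\pi^2/h^2}. \tag{7}$$

*Proof of Theorem 2(a).* By (2), the estimator $\theta_*+\frac{\sqrt n}{1+\sqrt n}\,t(\hat q)$ has risk $(V_*-\ell(q))/(1+\sqrt n)^2$. This proves the upper bound.

For the lower bound, take $q_*\in F$, $e=q_*\phi$, $\eta\in(0,1)$ and $h=\eta r/\sqrt{V_*}$. For $|s|\le h$, the law $q_s=(1-\eta)q_*+\eta(q^\circ+se/\eta)$ lies in $\mathcal Q$ and is at least $(1-\eta)q_*$ in every cell. So the sum in (7) is at most $V_*/(1-\eta)$, while $t(e)=V_*$. Hence

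$$nR_n/V_*\ge1-\eta-\pi^2/(n\eta^2r^2).$$

Take $\eta=(2\pi^2/(nr^2))^{1/3}$ and note that $\frac32(2\pi^2)^{1/3}<4.1$. If this $\eta$ is at least one, the claim is trivial. □

## B Five lemmas

From now on, $q$ is drawn from a prior $\nu$ on $\mathcal Q$. The symbols $\mathbb E$, $O_p$ and $O_{L^2}$ refer to the joint law of parameter and sample. Constants $C$ do not depend on $n$. Put

$$\xi:=t(\hat q)-t(q),\qquad J_n:=\mathbb E\big(\mathbb E[\xi\mid Y^n]\big)^2,\qquad e_*(q):=q(\phi-t(q)),\qquad \partial f:=\nabla f\cdot e_* .$$

Note that $\partial u=b-tu$.

**Lemma 6 (Exact formula for the gap).** $G_n=\min_\nu\big\{n^{-1}\mathbb E[\ell(q)+t(q)^2]+J_n\big\}$.

*Proof.* The sample space is finite, estimates may be restricted to the range of $\theta$, and the priors form a weakly compact convex set. By the minimax theorem, a minimax rule exists and $R_n$ is the maximum of the Bayes risk. Since $\xi+\theta(q)$ is a function of the data, the Bayes risk is $\mathbb E\,\mathrm{Var}(\xi\mid Y^n)=\mathbb E\xi^2-J_n$. Now apply (2). □

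We call a minimizer in Lemma 6 an *optimal prior*.

**Lemma 7 (Test functions).** *For every prior, every smooth $f$ and every $h>0$,*

$$n^2h^2J_n\ge\mathbb E\big[2h\,\partial f(\hat q)-f(\hat q)^2\big]-Ch\big(n^{-1/2}\|\nabla f\|+n^{-1}\|\nabla^2f\|\big),$$

*where the norms are suprema over the probability simplex on $\mathcal Y$, and $C$ depends only on the model.*

*Proof.* Every statistic $g$ satisfies $J_n\ge\mathbb E[2\xi g-g^2]$. Take $g=f(\hat q)/(nh)$. By symmetry,

$$n\mathbb E_q[\xi f(\hat q)]=n\mathbb E_q\big[(\phi(Y_1)-t(q))f(\hat q)\big].$$

Write $\hat q=q'+(\mathbf 1_{Y_1}-q)/n$, where $q'=(q+\sum_{i\ge2}\mathbf 1_{Y_i})/n$ is independent of $Y_1$ given $q$. Taylor expansion at $q'$ shows that the display equals $\mathbb E_q[\nabla f(q')]\cdot e_*(q)+O(\|\nabla^2f\|/n)$. Replacing $q'$ by $\hat q$ costs the same order. Replacing $e_*(q)$ by $e_*(\hat q)$ costs $O(\|\nabla f\|/\sqrt n)$. □

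Call $S\in L^2$ a *score* for $(\omega,D)$ if $\mathbb E\,Dg(\omega)=\mathbb E[Sg(\omega)]$ for all $g\in C_c^\infty$. We do not require $S$ to be a function of $\omega$. Since test functions are dense in $L^2$, any score satisfies

$$I_D(\omega)=\mathbb E\big(\mathbb E[S\mid\omega]\big)^2\le\mathbb ES^2. \tag{8}$$

Conversely, if $I_D(\omega)<\infty$, the Riesz theorem gives a score that is a function of $\omega$.

**Lemma 8 (Slicing).** *Let $D=d(y)\cdot\nabla_x$, with $d$ smooth and $d(y)\neq0$ almost surely, and suppose $I_D(y,x)<\infty$. Write $x=x_\perp+s\,d(y)$ with $x_\perp\perp d(y)$. Given $(y,x_\perp)$, the variable $s$ almost surely has a density $f^2$ with $f\in H^1(\mathbb R)$, and $\mathbb E\int4f'^2\le I_D(y,x)$.*

*Proof.* Let $S$ be the score that is a function of $(y,x)$. Test with $g_1(y,x_\perp)g_2(s)$, where $g_1$ is supported in $\{d\ne0\}$ and $g_2$ runs over a countable $C^1$-dense family. Almost every conditional law $\rho$ then has distributional derivative $-S\rho$. This is a finite measure, so $\rho$ has a density. The density has an integrable derivative, so it is absolutely continuous. Therefore $\int4((\sqrt\rho)')^2=\int S^2\rho$. Take expectations. □

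**Lemma 9 (The model near $H$).** *Let $q_0\in H$, and let $\mathcal K$ be a compact subset of the interior of $\mathcal C(q_0)$ relative to $L$. There is $\eta>0$ with the following property. If $q$ has total mass one, $u(q)\in U$, and $|q-q_0-\rho x|\le\eta\rho$ for some $x\in\mathcal K$ and $0<\rho\le\eta$, then $q\in\mathcal Q$.*

*Proof.* We have $|u(q)|=O(\eta\rho)$. Write $u(q)=\sum_i\lambda_iu(q_i)$ with $\lambda_i\ge0$, where the $q_i$ are the vertices outside $H$. Applying $\mu^\top$ shows that $\lambda:=\sum_i\lambda_i=O(\eta\rho)$.

The vector $q':=(q-\sum_i\lambda_iq_i)/(1-\lambda)$ has mass one and $u(q')=0$. So $q'-q_0\in L$, and $q'-q_0=\rho(x+O(\eta))$. For small $\eta$ this is a short vector in $\mathcal C(q_0)$. A polytope agrees locally with its tangent cone, so $q'\in H$. Thus $q$ is a convex combination of points of $\mathcal Q$. □

**Lemma 10 (Bounded weights).** *Some compact set $\mathcal B$ of feasible weights contains a minimizer $a_q$ for every $q\in\mathcal Q$. Some estimator has risk at most $V(q)/n+Cn^{-3/2}$ for all $q\in\mathcal Q$.*

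*Proof.* Write the feasible weights as $a_*+Mx$, with $M$ of full column rank. For positive $q$ we minimize $\sum_yq_y(a_*+Mx)_y^2$. By Cramer's rule and the Cauchy–Binet formula, the minimizer is a convex combination of the solutions of the nonsingular square subsystems of $a_*+Mx=0$ (Ben-Tal & Teboulle, 1990). These finitely many solutions do not depend on $q$. Positive laws are dense in $\mathcal Q$, and limits of minimizers are minimizers. This gives $\mathcal B$.

Let $a^{(i)}\in\mathcal B$ minimize the empirical second moment over the first $i-1$ observations, with $a^{(1)}$ arbitrary. Then $\mathbb E_q\mathrm{Var}_q(a^{(i)})\le V(q)+Ci^{-1/2}$. The variables $a^{(i)}(Y_i)-\theta(q)$ are martingale differences. So $n^{-1}\sum_ia^{(i)}(Y_i)$ has the stated risk. □

## C Proof of Theorem 2(b)

*Step 1 (upper bound on the gap).* Take $(q,h)$ admissible for $\Gamma_n$. Replace $h$ by $\min(h,n^{-1/4})$, which raises the objective by at most $n^{-1/2}$. Apply (7) with $e=e_q$. By symmetry of the prior and Lemma 10, the expected sum in (7) is

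$$\mathbb E\sum_y\frac{q_y\phi_q(y)^2}{1-s^2\phi_q(y)^2}\le V(q)+Ch^2$$

for large $n$. Therefore $nR_n\ge V(q)-Ch^2-\pi^2/(nh^2)$. It follows that $nG_n\le C(\Gamma_n+n^{-1/2})$.

*Step 2 (variance under an optimal prior).* Put $T^2:=nG_n$ and $h:=1/(\sqrt n\,T)$. By (a), $T\to0$ and $T^2\ge n^{-1/2}/C$, so $h\le CT$. It remains to show that $\Gamma_n\le CT^2$.

Let $q$ have an optimal prior. Lemma 6 gives $n^2h^2J_n\le1$. The Bayes risk equals $R_n$, and it is at most the average risk of the estimator in Lemma 10. Hence

$$\mathbb E[V_*-V(q)]\le T^2+Cn^{-1/2}\le CT^2. \tag{9}$$

*Step 3 (distance to the facets).* Within its affine hull, $\mathcal Q$ is defined by finitely many inequalities $z\ge0$ with $z$ linear. We claim that each of them satisfies

$$h\,|\partial z(q)|=O_p\big(z(q)+T^2\big). \tag{10}$$

Let $\rho(x):=T^2+x+\sqrt{x^2+T^4}$. Then $\rho\ge T^2$, $0<\rho'<2$ and $|\rho''|\le T^{-2}$. For $M\ge1$ define

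$$B:=\frac{h\,\partial z}{M\rho(z)},\qquad f:=-\arctan B .$$

Differentiating and using $h^2\le CT^2$,

$$h\,\partial f=\frac{MB^2\rho'(z)-h^2\,\partial^2z/(M\rho(z))}{1+B^2}\ge\frac{MB^2\rho'(z)}{1+B^2}-C .$$

Also $|\nabla B|\le C(1+|B|)/T^2$ and $|\nabla^2B|\le C(1+|B|)/T^4$. Hence $\|\nabla f\|\le C/T^2\le C\sqrt n$ and $\|\nabla^2f\|\le C/T^4\le Cn$, uniformly in $M$. Lemma 7 now yields

$$\mathbb E\big[\rho'(z(\hat q))\,\mathbf 1\{|B(\hat q)|\ge1\}\big]\le C/M .$$

Here $\rho'(x)$ is a fixed positive increasing function of $x/T^2$. Moreover $z(\hat q)/T^2\ge-O_p(1)$, because $z(q)\ge0$ and $\hat q-q=O_p(T^2)$. Letting $M$ grow shows that $h|\partial z(\hat q)|/\rho(z(\hat q))$ is tight. Using $\hat q-q=O_p(T^2)$ once more gives (10).

*Step 4 (an admissible pair).* By (9) and (10), for every large $n$ there is a point $q\in\mathcal Q$ with $V_*-V(q)\le CT^2$ and $h|\partial z(q)|\le C(z(q)+T^2)$ for all facets $z$. Set $q':=(1-T^2)q+T^2q^\circ$. Concavity gives $V_*-V(q')\le CT^2$. Since $z(q^\circ)>0$, we also have $z(q)+T^2\le Cz(q')$. By (1), (2) and Cauchy–Schwarz,

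$$\|e_{q'}-e_*(q')\|_1^2\le\mathrm{Var}_{q'}(\phi)-V(q')\le CT^2 .$$

As $e_*(q')-e_*(q)=O(T^2)$, it follows that

$$h|z(e_{q'})|\le h|\partial z(q)|+ChT\le Cz(q').$$

So $q'\pm(h/C)e_{q'}\in\mathcal Q$. Since $1/(nh^2)=T^2$, this proves $\Gamma_n\le CT^2$.

*Step 5 (the exponent).* The maps $V$ and $q\mapsto e_q$ are semialgebraic. By the Tarski–Seidenberg theorem, so is $n^{-1/2}+\Gamma_n$ as a function of real $n\ge1$. A positive semialgebraic function on a half-line has a Puiseux expansion at infinity, so it is asymptotic to a constant times a rational power (Bochnak et al., 1998). Part (a) confines $\alpha$ to $[4/3,3/2]$. □

## D Proof of Theorem 2(c)

Two pieces of notation serve here and in Appendix E. Fix $q_0\in F$. Since $q_0$ has full support, $\Sigma=\mathbb E_{q_0}\psi\psi^\top$ is invertible. The *lift* $\iota(w):=q_0\,\psi^\top\Sigma^{-1}w$ has sum zero and satisfies $u(\iota(w))=w$.

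For a zero-sum vector $e$, let $\mathsf s(e):=\sum_ie(Y_i)/q(Y_i)$ be the derivative of the log-likelihood in direction $e$. It is centered and linear in $e$. For $q$ near $q_0$,

$$\mathbb E_q\,\mathsf s(e)^2\le Cn|e|^2,\qquad n\xi=\mathsf s(e_*(q)). \tag{11}$$

In this appendix $h:=n^{-1/3}$, so Lemma 6 reads

$$n^{4/3}G_n=\min_\nu\big\{\mathbb E[\ell+t^2]/h+n^2h^2J_n\big\}.$$

*Step 1 (a prior).* Fix $q_0\in F$. Let $(w,\sigma)$ attain $m=m(q_0)$; the minimum exists by (3). Exchanging the roles of $w$ and $w+\sigma b(q_0)$ shows that $\sigma\mu^\top b(q_0)\ge0$, so this number equals $\beta=\beta(q_0)$.

Fix $(\tau,f)$ as in the definition of $\mathcal A$, and a relative interior point $x$ of $\mathcal C(q_0)$. Draw $s$ from $f^2$ and put

$$q:=q_0+n^{-1/4}x+h\big(\tau\,\iota(w)+s\sigma q_0\phi\big).$$

Then $u(q)=h(\tau w+s\sigma b(q_0))\in U$ by convexity. By Lemma 9, $q\in\mathcal Q$ for large $n$. We have $\ell(q)=h(m\tau+\beta s)$ and $t(q)^2=O(n^{-1/2})=o(h)$.

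Since $e_*(q)=q_0\phi+O(n^{-1/4})$, (11) gives $nh\xi=h\,\mathsf s(q_0\phi)+O_{L^2}(n^{-1/12})$. The variable $\sigma h\,\mathsf s(q_0\phi)$ is the derivative of the log-likelihood in $s$. By integration by parts, its posterior mean is $-\mathbb E[2f'(s)/f(s)\mid Y^n]$. Hence $n^2h^2J_n\le\int4f'^2+o(1)$. Optimizing over $q_0,\tau,f$ gives

$$\limsup n^{4/3}G_n\le\Lambda<\infty .$$

*Step 2 (limits of optimal priors).* Take optimal priors along a subsequence on which $n^{4/3}G_n\to\lambda$. By (3), $u(q)/h$ is tight. Along a further subsequence, $(q,u(q)/h)$ converges in law to some $(q_0,w)$, where now $q_0$ is random. Almost surely $q_0\in H$, $t(q_0)=0$ and $w\in U$. The pair $(\hat q,u(\hat q)/h)$ has the same limit, because $n^{-1/2}=o(h)$.

Apply Lemma 7 to $f(q)=g(q,u(q)/h)$ with $g\in C_c^\infty$. The error term tends to zero, and $h\,\partial f=(b-tu)\cdot\nabla_wg+O(h)$. Use Fatou's lemma for $\ell/h$, and then take the supremum over $g$. This gives

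$$\lambda\ge\mathbb E[\mu^\top w]+I_D(q_0,w),\qquad D=b(q_0)\cdot\nabla_w. \tag{12}$$

*Step 3 (one line at a time).* Since $F_0=\emptyset$, we have $b(q_0)\ne0$, and Lemma 8 applies. Each conditional law is carried by the intersection of $U$ with a line parallel to $b(q_0)$. It has a density, so this interval has positive length. Hence $b(q_0)\in U-U$, which means $q_0\in F$.

By (3), $\mu^\top w$ attains its minimum over the interval at an endpoint $w_0$. Write the interval as $w_0+s\sigma b(q_0)$ with $0\le s\le\tau\le\infty$. On it, $\mu^\top w=\mu^\top w_0+\beta(q_0)s$. For every finite $\tau'\in(0,\tau]$, the point $w_0/\tau'$ is admissible for $m(q_0)$, so $\mu^\top w_0\ge m(q_0)\tau'$.

The square root $f$ of the conditional density lies in $H^1(\mathbb R)$ and vanishes outside the interval. It can therefore be approximated by functions in $C_c^\infty(0,\tau)$, and

$$\int\big[(\mu^\top w)f^2+4f'^2\big]ds\ge\mathcal A\big(m(q_0),\beta(q_0)\big)\ge\Lambda .$$

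Averaging and using (12) gives $\lambda\ge\Lambda$.

*Step 4 (positivity).* Apply (3) to the two points $w$ and $w+\sigma b$ of Step 1. This gives $2m+\beta\ge c_0|b|$ on $F$. The right side is bounded away from zero, because $F$ is compact and $F_0=\emptyset$. Since $\mathcal A$ is nondecreasing in each argument, (4) gives $\Lambda>0$. □

## E Proof of Theorem 2(d)

Now $h:=n^{-1/4}$, and Lemma 6 reads

$$n^{3/2}G_n=\min_\nu\big\{\mathbb E[\ell+t^2]/h^2+n^2h^2J_n\big\}.$$

Put $W_n:=\sqrt n\,u(\hat q)$. We call the expression minimized in (5) the *cost*. Steps 1 to 3 bound $G_n$ from above, and Steps 4 to 6 bound it from below.

*Step 1 (regularization).* Fix $q_0\in F_0$ and an admissible pair $(x^0,w^0)$ of finite cost, with a score $S^0$ that attains equality in (8). Note that $L\ne\{0\}$, since $t(\delta)=V_*$. Let $\zeta$ be independent of everything else, with density $\varphi^2$ on $L$, where $\varphi$ is smooth with compact support in the interior of $\mathcal C(q_0)$. Put $x:=x^0+\eta\zeta$.

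Gaussian integration by parts shows that $S^0+\eta\,b(\zeta)^\top\Sigma^{-1}N$ is a score for $(x,w^0+N)$. So the cost increases by at most $o(1)$ as $\eta\downarrow0$. Fix $\eta>0$.

Next put $w:=w^0\mathbf 1\{|w^0|\le R\}$. Integration by parts in $\zeta$ and in $N$ shows that

$$S:=S_\zeta+b(x)^\top\Sigma^{-1}N,\qquad S_\zeta:=-\frac{2\,\delta\cdot\nabla\varphi(\zeta)}{\eta\,\varphi(\zeta)},$$

is a score for both $(x,w^0+N)$ and $(x,w+N)$. These two vectors coincide with probability tending to one as $R\to\infty$. For bounded $S'$,

$$\mathbb E(\mathbb E[S'\mid\omega])^2=\sup_{|g|\le\|S'\|_\infty}\mathbb E[2S'g(\omega)-g(\omega)^2].$$

This changes by at most $6\|S'\|_\infty^2P(\omega\ne\omega')$ when $\omega$ is replaced by $\omega'$. Approximating $S$ in $L^2$ by bounded variables and using (8), we see that the cost converges as $R\to\infty$.

It therefore suffices to treat these regularized pairs $(x,w)$. The pair $(\eta\zeta,0)$ also has the score $S$, so $\mathcal H(q_0)<\infty$.

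*Step 2 (a prior).* Put $q:=q_0+hx+h^2\iota(w)$. By Lemma 9, $q\in\mathcal Q$ for large $n$. We have $\ell(q)=h^2\mu^\top w$. Since $b(q_0)=0$, we also have $t(q)=h\,t(x)$. Hence

$$e_*(q)=\delta+h\big(x\phi-t(x)q_0\big)+O(h^2).$$

The vector in parentheses has sum zero, and its image under $u$ is $b(x)$. So it equals $\iota(b(x))+Kx$ for a linear map $K:L\to L$. By (11),

$$nh\xi=h\,\mathsf s(\delta+hKx)+h^2\,\mathsf s\big(\iota(b(x))\big)+O_{L^2}(h).$$

The first term is the derivative of the log-likelihood in $x$ along the field $\delta+hKx$. Integrating by parts in $\zeta$, its posterior mean is $\mathbb E[S_\zeta\mid Y^n]+O_{L^2}(h)$.

For the second term, $\psi q_0/q$ is centered under $q$ and differs from $\psi$ by $O(h)$, while $\mathbb E_qW_n=w$. So this term equals $b(x)^\top\Sigma^{-1}(W_n-w)+O_{L^2}(h)$.

Set $S_n:=S_\zeta+b(x)^\top\Sigma^{-1}(W_n-w)$. Conditioning also on $x$ and using Jensen's inequality,

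$$n^2h^2J_n\le\mathbb E\big(\mathbb E[S_n\mid x,Y^n]\big)^2+o(1). \tag{13}$$

*Step 3 (the Gaussian limit).* Given $x$, the log-likelihood ratio of a value $w'$ against $0$ is

$$\sum_i\log\big(1+n^{-1/2}w'^\top\Sigma^{-1}\tilde\psi(Y_i)\big),\qquad \tilde\psi:=\frac{\psi q_0}{q_0+hx}.$$

The function $\tilde\psi-\psi$ is $O(h)$. It has mean zero under $q_0+hx$, and hence mean $O(h^3)$ under $q$. So $n^{-1/2}\sum_i\tilde\psi(Y_i)=W_n+o_p(1)$. Expanding the logarithm, the displayed sum is

$$w'^\top\Sigma^{-1}W_n-\tfrac12w'^\top\Sigma^{-1}w'+o_p(1),\qquad\text{uniformly in }|w'|\le R.$$

Compare the posterior of $(\zeta,w)$ given $(x,Y^n)$ with its posterior in the Gaussian model given $x$ and $w+N=W_n$. By the expansion, their density ratio is $1+o_p(1)$ uniformly. Thus

$$\mathbb E[S_n\mid x,Y^n]=\Psi(x,W_n)+o_p(1),\qquad \Psi(x,y):=\mathbb E[S\mid x,\ w+N=y].$$

The function $\Psi$ is continuous in $y$ because $w$ is bounded. The law of $(x,w)$ does not depend on $n$, and given $(x,w)$, $W_n$ converges in law to $w+N$. So $\Psi(x,W_n)$ converges in law to $\Psi(x,w+N)$.

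The variables $S_n^2$ are uniformly integrable, since $S_\zeta$ is fixed and $W_n$ has bounded fourth moments. Hence so are the squared conditional means in (13). The right side of (13) therefore tends to $I_D(x,w+N)$. This proves $\limsup n^{3/2}G_n\le\Lambda$.

*Step 4 (tightness of optimal priors).* Take optimal priors along a subsequence on which $n^{3/2}G_n\to\lambda$. Then $u(q)/h^2$, $t(q)/h$ and $W_n$ are tight. For each $i\le k$, apply Lemma 7 to

$$f=\arctan(u_i/h^2)\,\arctan(b_i/h).$$

Here $\|\nabla f\|=O(\sqrt n)$, $\|\nabla^2f\|=O(n)$, and

$$h\,\partial f=\frac{(b_i/h)\arctan(b_i/h)}{1+(u_i/h^2)^2}+O(1).$$

So the nonnegative fraction has bounded expectation at $\hat q$. Its denominator is tight. Therefore $b(\hat q)/h$ is tight, and so is $b(q)/h$.

Hoffman's bound (Hoffman, 1952) says that the distance to a nonempty polyhedron is at most a constant times the violation of its defining constraints. It gives

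$$\mathrm{dist}(q,F_0)=O_p(h),\qquad \mathrm{dist}(q,H)=O_p(h^2).$$

*Step 5 (passing to the limit).* Let $\bar q$ be a relative interior point of $F_0$. Put $L_0:=\mathrm{span}(F_0-F_0)$, and let $P$ be the orthogonal projection onto $L_0^\perp$. The forms $t$ and $b$ vanish at $\bar q$ and on $L_0$. Also $L_0\subseteq\mathcal C(\bar q)$, so $P(H-\bar q)\subseteq\mathcal C(\bar q)$.

By Step 4 and the central limit theorem, along a subsequence,

$$\big(q,\ P(q-\bar q)/h,\ u(q)/h^2,\ W_n\big)\Rightarrow(q_0,\ x,\ w,\ w+N).$$

Here $q_0\in F_0$, $x\in\mathcal C(\bar q)$ and $w\in U$. Given $(q_0,x,w)$, the vector $N$ is centered Gaussian with covariance $\mathbb E_{q_0}\psi\psi^\top$. Replacing $q$ by $\hat q$ in the first two entries does not change the limit.

Apply Lemma 7 to $f(q)=g\big(q,P(q-\bar q)/h,u(q)/h^2\big)$ with $g\in C_c^\infty$. The error term is $O(h)$, and

$$h\,\partial f=Pe_*\cdot\nabla_xg+(b/h)\cdot\nabla_Wg+O(h).$$

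As in (12), we obtain

$$\lambda\ge\mathbb E[t(x)^2+\mu^\top w]+I_{D'}(q_0,x,w+N),\qquad D':=P(q_0\phi)\cdot\nabla_x+b(x)\cdot\nabla_W .$$

Take the score $S$ that attains equality in (8). Testing with products, as in Lemma 8, shows that $S$ remains a score conditionally on almost every $q_0$. Hence there are a fixed $q_0\in F_0$ and a law of $(x,w)$ on $\mathcal C(\bar q)\times U$ whose cost, computed with $D'$, is at most $\lambda$.

*Step 6 (making this law admissible).* First we bound $x$. Let $\chi_R(x)=\chi(x/R)$, where $\chi\in C_c^\infty$ equals one near zero, and reweight the law by $\chi_R^2/\mathbb E\chi_R^2$. We have

$$\mathbb E[\chi_R^2D'g]=\mathbb E\big[\chi_Rg\,(\chi_RS-2D'\chi_R)\big],\qquad D'\chi_R=O(1/R).$$

So the new information is at most $\mathbb E(\chi_RS-2D'\chi_R)^2/\mathbb E\chi_R^2$, which tends to $\mathbb ES^2$. The other terms of the cost converge too. Thus we may assume that $x$ is bounded, at an arbitrarily small extra cost.

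Next let $\zeta\in L_0$ be independent, with a smooth compactly supported density of finite Fisher information. If $L_0=\{0\}$, take $\zeta=0$. Put

$$x':=x+M\zeta+M'(\bar q-q_0).$$

Then $t(x')=t(x)$ and $b(x')=b(x)$, so $S$ is still a score for $D'$. The field $D-D'$ is constant and parallel to $L_0$. Integration by parts in $\zeta$ gives it a score of norm $O(1/M)$.

For fixed $M$ and large $M'$, we have $\bar q+(x+M\zeta)/M'\in H$, and therefore $x'\in\mathcal C(q_0)$. So $(x',w)$ is admissible in (5). Letting $M\to\infty$ gives $\lambda\ge\mathcal H(q_0)\ge\Lambda$.

This proves $n^{3/2}G_n\to\Lambda$. The upper bound in (a) gives $\Lambda\ge2V_*$. □

## F Proofs for Section 4.3

*Proof of Corollary 3.* (i) The nonnegative form $\ell$ vanishes at a relative interior point of $\mathcal Q$. So $H=\mathcal Q$, $U=\{0\}$ and $F_0=F$. Fix $q_0\in F$, and note that $w=0$ in (5).

If $S$ is a score for $((x,N),D)$, then $S-b(x)^\top\Sigma^{-1}N$ is a score for $\delta\cdot\nabla_x$. Its conditional mean $S_0(x)$ given $x$ is then a score for $x$ alone. Conversely, any such $S_0$ gives the score $S_0(x)+b(x)^\top\Sigma^{-1}N$ for $D$, whose two terms are orthogonal. So the cost equals

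$$\mathbb E\,Q(x)+I_{\delta\cdot\nabla}(x),\qquad Q(x):=t(x)^2+b(x)^\top\Sigma^{-1}b(x).$$

On any line $x_\perp+s\delta$ we have $Q\ge Q(\delta)(s-s_0)^2$ for some $s_0$. The lowest eigenvalue of $-4\,d^2/ds^2+Q(\delta)s^2$ is $2\sqrt{Q(\delta)}$. By Lemma 8, $\mathcal H(q_0)\ge2\sqrt{Q(\delta)}$.

For the reverse inequality, let $\bar q\in F$ be relatively interior to $\mathcal Q$. Take $x=s\delta+M(\bar q-q_0)$, where $s$ follows a smoothly truncated squared ground state. For large $M$ this lies in $\mathcal C(q_0)$, and $Q(x)=Q(\delta)s^2$.

Finally, $\phi^2=V_*-\mu^\top\psi$ gives $b(\delta)=-\Sigma\mu$. So $Q(\delta)=V_*^2+\mu^\top\Sigma\mu=\mathbb E_{q_0}\phi^4$.

(ii) Since $\beta\neq0$ on $F$, the set $F_0$ is empty. Also $u(q+se_q)=s\,b(q)\in U$, so $m(q)=0$. Apply Theorem 2(c) and (4). □

*Proof of (6).* If $\gamma\ge1/2$, then $\phi=\pm c/2$ and $V_*=c^2/4$. For $\gamma>1/2$, Corollary 3(i) applies.

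If $\gamma\le1/2$, then $F$ is the single vertex $q_0$ with $p_1=1$, and $\phi=c(\mathbf 1\{y=1\}-\gamma)$. The direction $-q_0\phi$ points toward the uniform law. For $\gamma<1/2$, Corollary 3(ii) applies with $\mathbb E_{q_0}\phi^3=c^3\gamma(1-\gamma)(1-2\gamma)$.

For $\gamma=1/2$, we have $H=\mathcal Q$ and $k=0$. Moreover $t\le0$ on $\mathcal C(q_0)$, and $-\delta\in\mathcal C(q_0)$. By Lemma 8, and by taking laws on the ray through $-\delta$, $\mathcal H(q_0)$ is the lowest Dirichlet eigenvalue of $-4\,d^2/ds^2+V_*^2s^2$ on the half-line $s<0$. This is $6V_*=3c^2/2$. □

*Proof of Proposition 4.* Let $Y=(\sigma,i)\in\{\pm1\}\times\{-j,\dots,j\}$. For $1\le l\le j$, put $c_l:=\mathbf 1\{i=l\}-\mathbf 1\{i=-l\}$. Consider the linear forms $\theta=\mathbb E_q\sigma$, $\gamma_l=\mathbb E_qc_l^2$ and $\kappa_l=\mathbb E_q[\sigma c_l]$. Let $\mathcal Q$ be the polytope of laws satisfying

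$$\mathbb E_qc_l=0\quad(l\le j),\qquad \gamma_{l+1}\le\kappa_l\quad(l<j),\qquad|\theta-\gamma_1|\le\kappa_j .$$

It is the image of the whole simplex under the channel whose columns are its vertices, and $\theta$ is recoverable.

For small $T>0$, define a law $q_T$ by

$$\gamma_l=T^{2-2^{1-l}},\qquad\kappa_l=2T^{2-2^{-l}},\qquad P(i=\pm l)=\frac{\gamma_l}2,\qquad\mathbb E[\sigma\mid i]=T+\sum_l\frac{\kappa_l}{\gamma_l}c_l .$$

This is a valid law, because $\kappa_l/\gamma_l=2T^{2^{-l}}\to0$. It satisfies every defining inequality, including nonnegativity of the cells, with slack at least $T^{2-2^{-j}}/C$. In particular, the feasible weights are exactly $\sigma+\mathrm{span}(c_l)$. The $c_l$ are centered and orthogonal, so on $\mathcal Q$,

$$V=1-\theta^2-\sum_l\kappa_l^2/\gamma_l\qquad(0/0=0).$$

Thus $V(q_T)=1-(4j+1)T^2$ and $V_*=1$. Since $\|e_q\|_1\le1$, the value $h=T^{2-2^{-j}}/C$ is admissible at $q_T$.

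Conversely, let $(q,h)$ be admissible, with $T^2:=1-V(q)$ small. Then $|\theta|\le T$ and $\kappa_l\le T\sqrt{\gamma_l}\le T$, so $\gamma_1\le2T$. Induction gives $\kappa_l\le CT^{2-2^{-l}}$. Adding the last constraint at $q+he_q$ and at $q-he_q$ gives

$$h\,|\langle\sigma-c_1^2,e_q\rangle|\le\kappa_j .$$

The inner product is at least $V(q)-\sqrt{\gamma_1}\ge1/2$. So $h\le CT^{2-2^{-j}}$.

Together, the two directions give

$$\Gamma_n\asymp\inf_{T>0}\big\{T^2+n^{-1}T^{-4+2^{1-j}}\big\}\asymp n^{-1/(3-2^{-j})}.$$

Theorem 2(b) finishes the proof. □

*Proof of Proposition 5.* (i) Write the estimator as $\langle a,\hat q\rangle$. We may assume that its maximum risk is at most $V_*/n$, so its bias is at most $\sqrt{V_*/n}$ in absolute value. Take $q_*\in F$ and $e=q_*\phi$. Comparing the biases at $q^\circ\pm re/\sqrt{V_*}$ gives $\langle a,e\rangle\ge V_*-V_*/(r\sqrt n)$. The claim follows from

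$$\mathrm{Var}_{q_*}(a)\ge2\,\mathrm{Cov}_{q_*}(a,\phi)-V_*=2\langle a,e\rangle-V_* .$$

(ii) Let $T_n^\circ$ be a minimax rule with values in the range of $\theta$. Clip $\hat T_n$ to $[\min\theta-1,\max\theta+1]$. This does not increase its risk, and it changes the estimate with probability tending to zero.

Extend $V$ to all laws by $V(q)=\min_{a\in\mathcal B}\mathrm{Var}_q(a)$, which is Lipschitz. With $\rho=1/\log n$, define

$$\chi(q):=\min\Big\{1,\Big(\frac{V_*-V(q)}\rho-1\Big)_+\Big\},\qquad \tilde T_n:=\big(1-\chi(\hat q)^2\big)T_n^\circ+\chi(\hat q)^2\,\hat T_n .$$

Fix $q$ and write $\chi=\chi(q)$. By Hoeffding's inequality, outside an event of probability $O(n^{-3})$,

$$|\chi(\hat q)^2-\chi^2|\le2\chi\eta+\eta^2,\qquad\eta:=C\rho^{-1}\sqrt{\log n/n}.$$

Both estimators are bounded and have risk $O(1/n)$. By convexity of the loss,

$$n\,\mathbb E_q(\tilde T_n-\theta)^2\le(1-\chi^2)\,nR_n+\chi^2\big(V(q)+Cn^{-1/2}\big)+C(\chi\eta+\eta^2). \tag{14}$$

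If $\chi>0$, then $V(q)\le V_*-\rho$. By Theorem 2(a), $V(q)+Cn^{-1/2}\le nR_n-\rho/2$ for large $n$. So for every $q$, the right side of (14) is at most

$$nR_n-\tfrac12\rho\chi^2+C(\chi\eta+\eta^2)\le nR_n+C\eta^2/\rho=nR_n+O(n^{-1}\log^4n).$$

If $\chi<1$, then $nR_n\le V_*\le V(q)+2\rho$. So the right side of (14) is also at most $V(q)+o(1)$, uniformly in $q$. Finally, for fixed $q\notin F$, we have $\chi(\hat q)=1$ with probability tending to one. □
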